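\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conclusion}{Conclusion}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Bounded-error linearization of the spacings process]{Bounded-Error Linearization and Gaussian Approximation of the $k$-Spacings Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical process of $N$ non-overlapping uniform $k$-spacings is classically replaced by the empirical process of independent gamma variables plus a term linear in their mean. In the usual representation this step costs more than $N^{-1/4}$. We construct a coupling in which it costs $N^{-1/2}$, with no logarithmic factor, and this order is optimal. The error multiplied by $N^{1/2}$ has an exponential tail up to the level $N^{1/100}$, with constants free of $k$. This holds for every $k$ when the spacings of $n$ points are scaled by $n+1$. When they are scaled by $Nk$, it holds for $k\le N$ after removal of an explicit bias. In the same setting we deduce a local Gaussian approximation of Mason--van Zwet type. We also show that the best coefficient of $\log N$ in the Koml\'os--Major--Tusn\'ady inequality, for deviations up to a power of $N$, is the same for spacings as for independent observations.
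\end{abstract}

\maketitle

\section{Introduction}

Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics of independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, with $U_{0,n}=0$ and $U_{n+1,n}=1$. For a step $k\ge1$, put
\[
D_{i,n}^k=U_{ik,n}-U_{(i-1)k,n},\qquad 1\le i\le N=\Big[\frac{n+1}{k}\Big].
\]
Let $H_k$ be the gamma$(k)$ distribution function, with density $x^{k-1}e^{-x}/(k-1)!$. The $k$-spacings process is
\[
\beta_N(x)=N^{1/2}\big\{N^{-1}\#\{i:\kappa D^k_{i,n}\le x\}-H_k(x)\big\},\qquad x\ge0 .
\]
Here $\kappa$ is either the customary factor $Nk$ or the factor $n+1$, which gives the spacings the exact mean $k$. The first choice creates a bias when $k$ does not divide $n+1$. We remove it by setting
\[
\beta_N^\circ(x)=\beta_N(x)-\frac{n+1-\kappa}{kN^{1/2}}\,xH_k'(x),
\]
and we assume
\begin{equation}
N\ge2,\qquad \delta:=(n+1-\kappa)k^{-1/2}\le N^{1/2}.\tag{K}
\end{equation}
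If $\kappa=n+1$, then $\beta_N^\circ=\beta_N$ and (K) does not restrict $k$. If $\kappa=Nk$, the bound on $\delta$ holds whenever $k\le N$. We consider three questions.

\medskip
\noindent (i) Since Pyke \cite{Py} and Shorack \cite{Sh}, $\beta_N$ has been studied by reduction to a linear statistic of independent variables. Lo \cite{Lo} found the exact cost of the usual reduction, which is $N^{-1/4}$ times logarithms. How small can the cost be made?

\medskip
\noindent (ii) The Gaussian approximations of $\beta_N$ in \cite{ABH,Lo,BN} inherit the exponent $1/4$. Lo asked whether the rate $N^{-1/2}\log N$ of Koml\'os, Major and Tusn\'ady \cite{KMT} can be reached. One may further ask for its local refinement \cite{MvZ}.

\medskip
\noindent (iii) If that rate is reached, does the best constant depend on $k$?

\medskip
Our main result answers (i). Under (K), the optimal cost is of order $N^{-1/2}$, that is, a bounded number of observations, uniformly in $k$. This is of smaller order than the error of any Gaussian approximation. It therefore lets us answer (ii) in its local form, and also show that the constant in (iii) is that of the independent case. All our inequalities concern deviations up to a power of $N$.

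\section{The Gaussian approximation}

We write $\|\cdot\|$ for the supremum norm.

\begin{definition}
Following \cite{Lo}, a $k$-Shorack process is a continuous centred Gaussian process on $[0,\infty)$ with covariance
\[
H_k(\min(x,y))-H_k(x)H_k(y)-k^{-1}xyH_k'(x)H_k'(y).
\]
\end{definition}

Let $Y_1,\dots,Y_N$ be independent gamma$(k)$ variables with empirical process $\Lambda_N$, and let $\mu_N=\sum Y_i/(Nk)$. When $n+1=Nk$,
\begin{equation}\label{rep}
\{\beta_N(x)\}=^d\big\{\Lambda_N(\mu_Nx)+N^{1/2}(H_k(\mu_Nx)-H_k(x))\big\}.
\end{equation}
The classical method replaces the right-hand side by the linearized process
\[
\Lambda_N^\circ(x)=\Lambda_N(x)+N^{1/2}(\mu_N-1)xH_k'(x).
\]
It has given the following results, in which $\kappa=Nk$.

\begin{theorem}[Aly, Beirlant and Horv\'ath \cite{ABH}]\label{t1}
For fixed $k$, there are $k$-Shorack processes $W_N$ with $\|\beta_N-W_N\|=O(N^{-1/4}(\log N)^{3/4})$ a.s.
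\end{theorem}

\begin{theorem}[Lo \cite{Lo}]\label{t2}
Let $a_N=N^{-1/4}(\log N)^{1/2}(2\log\log N)^{1/4}$. Let $K=(k^{k+1/2}e^{-k}/k!)^{1/2}$ if $k$ is fixed, and $K=(2\pi)^{-1/4}$ if $k\to\infty$. If $k=o(N^{1/4-\delta_0})$ for some $\delta_0>0$, there are $k$-Shorack processes with
\[
\limsup a_N^{-1}\|\beta_N-W_N\|\le K\quad\text{a.s.}
\]
If $k$ grows more slowly than every power of $N$, equality holds for the version of $\beta_N$ given by the classical representation.
\end{theorem}

For fixed $k$, Bouzebda and Nessigha \cite{BN} localize Theorem \ref{t1} and find the error of this coupling in probability. They also prove that $N^{-1/2}\log N$ is the optimal rate for the \emph{quantile} process of the spacings. Their global rate for $\beta_N$ is that of Theorem \ref{t1}.

Our first result removes the term $\Lambda_N(\mu_Nx)-\Lambda_N(x)$, which is responsible for $a_N$.

\begin{theorem}\label{t3}
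There are absolute constants $C,c>0$ with the following property. Under (K), one can construct, together with $U_1,\dots,U_n$, independent gamma$(k)$ variables $Y_1,\dots,Y_N$ such that
\[
\PP\big(N^{1/2}\|\beta_N^\circ-\Lambda_N^\circ\|>s\big)\le Ce^{-cs},\qquad 0\le s\le N^{1/100},
\]
and $\mu_N$ is independent of the spacings. Conversely, in every joint construction, $N^{1/2}\|\beta_N^\circ-\Lambda_N^\circ\|\ge1/2$ with probability at least $1-CN^{-1/2}$.
\end{theorem}

Our second result is the Gaussian approximation. Put $\bar H_k=\min(H_k,1-H_k)$.

\begin{theorem}\label{t4}
Under (K), one can construct a $k$-Shorack process $W_N$ such that, for $0\le s\le N^{1/100}$ and with absolute constants,
\[
\PP\Big(\sup_{x\ge0}\big\{N^{1/2}|\beta_N^\circ(x)-W_N(x)|-C\log(2+N\bar H_k(x))\big\}>s\Big)\le Ce^{-cs}.
\]
\end{theorem}

\begin{corollary}\label{c1}
Let $k=k(n)$ satisfy (K), with $N\to\infty$. An extension of the space of $U_1,U_2,\dots$ carries $k$-Shorack processes $W_N$, one for each $n$, with the following properties.

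\noindent (i) If $k\le N^p$ for some $p$, then $\|\beta_N^\circ-W_N\|=O(N^{-1/2}\log N)$ a.s. In particular, if $\kappa=Nk$ and $k\le N$, then $\|\beta_N-W_N\|=O(N^{-1/2}(\log N+k^{1/2}))$ a.s.

\noindent (ii) For $0\le\theta<1/2$,
\[
\sup_{x:\,\bar H_k(x)\ge1/N}|\beta_N^\circ(x)-W_N(x)|\big/\bar H_k(x)^{1/2-\theta}=O_{\PP}(N^{-\theta}).
\]
\end{corollary}

Part (ii) is the analogue of the weighted approximation in \cite{CCHM}. As in Theorems \ref{t1} and \ref{t2}, nothing is asserted about the joint law of the $W_N$.

\bigskip
\noindent\textbf{Notation.} The letters $C,c$ denote positive absolute constants that may change. We may assume that $N$ is large. Put $\eps=1/100$. An event is \emph{negligible} if its probability is at most $C\exp(-cN^\eps)$. We write $\xi\prec a$ if
\[
\PP(|\xi|>Ca+s)\le Ce^{-cs}\qquad\text{for }0\le s\le N^\eps .
\]
Couplings with a common marginal are glued by means of conditional distributions.

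Let $Q=H_k^{-1}$ and, for $0<u<1$,
\[
\bar u=\min(u,1-u),\quad \lambda(u)=\log\frac1{\bar u},\quad z(u)=\frac{Q(u)-k}{\sqrt k},\quad \varphi(u)=\frac{Q(u)H_k'(Q(u))}{\sqrt k}.
\]
The maps $g_r(u)=H_k(e^{r/\sqrt k}Q(u))$ form a flow, with $\partial_rg_r=\varphi\circ g_r$. We check in the Appendix that $\varphi$ is concave, that
\begin{equation}\label{g1}
\varphi'=-z,\quad 0<z'\le C/\bar u,\quad |z|\le C\lambda,\quad c\bar u\le\varphi\le\min(1,C\bar u\lambda),
\end{equation}
and that, for $|r|\le1$,
\begin{equation}\label{g2}
\|g_r-\id\|\le|r|,\quad \|g_r-\id-r\varphi\|\le Cr^2,\quad e^{-C|r|}\le\frac{\lambda\circ g_r}{\lambda}\le e^{C|r|}.
\end{equation}

The \emph{points} of $y\in(0,\infty)^N$ are the numbers $H_k(y_i)$. We put
\[
e_y(u)=\#\{i:H_k(y_i)\le u\}-Nu,\qquad r\cdot y=e^{r/\sqrt k}y,
\]
so that
\begin{equation}\label{scale}
e_{r\cdot y}=e_y\circ g_{-r}+N(g_{-r}-\id).
\end{equation}
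Each $y$ is uniquely written $r\cdot x$ with $\sum x_i=Nk$. We call $r$ its \emph{radius} and $x$ its \emph{direction}. A vector specified only by its points is listed in random order.

Let $\mathsf P$ be the law of $N$ independent gamma$(k)$ variables. Under $\mathsf P$ the radius and the direction are independent. The direction has a scaled Dirichlet law $\mathsf D$. The radius satisfies $Nr^2\prec1$ and has density
\begin{equation}\label{gam}
\gamma(r)=\gamma(0)\exp\{-Nk(e^{r/\sqrt k}-1-r/\sqrt k)\},\qquad\gamma(0)\asymp N^{1/2}.
\end{equation}

\bigskip
\noindent\textbf{Proof of Theorem \ref{t3}.} Everything rests on the following approximate invariance.

\begin{lemma}\label{l1}
For $|t|\le N^{-1/2+\eps}$, there are vectors $X,X''$, each of law $\mathsf D$, with
\[
\|e_X\circ g_t-e_{X''}\|\prec1+Nt^2 .
\]
\end{lemma}

Assume it for the moment; the construction will be measurable in $t$. The vector $(\kappa D^k_{i,n})$ equals $r_0\cdot X$, where $X$ has law $\mathsf D$ and is independent of $r_0=\sqrt k\log(\kappa U_{Nk,n}/(Nk))$. We show in the Appendix that
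\begin{equation}\label{r0}
Nr_0+\delta\prec1,\qquad Nr_0^2\prec1 .
\end{equation}
Take $r$ with density $\gamma$, independent of $r_0$, and put $t=r-r_0$. Then $Nt^2\prec1$. Given $(r,r_0)$, couple $X$ and $X''$ by Lemma \ref{l1}, or arbitrarily on the negligible event where $|t|$ is too large. Then $Y=r\cdot X''$ has law $\mathsf P$, and $r$ is independent of $(r_0,X)$. Moreover $\|e_X\circ g_{-r_0}-e_{X''}\circ g_{-r}\|\prec1$. By \eqref{g2}, \eqref{scale} and \eqref{r0},
\[
\|e_{r_0\cdot X}-\delta\varphi-e_Y-Nr\varphi\|\prec1 .
\]
Since $N\sqrt k(\mu_N-1)=Nr+O(Nr^2)$ for $|r|\le1$, this is the upper bound.

In any construction, $N^{1/2}(\Lambda_N^\circ-\beta_N^\circ)\circ Q$ is an integer-valued function plus $\{\delta+N\sqrt k(\mu_N-1)\}\varphi$. The coefficient of $\varphi$ has a density bounded by $CN^{-1/2}$. So, with probability at least $1-CN^{-1/2}$, this continuous term takes one of the values $\pm1/2$. This gives the lower bound.

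\bigskip
We turn to Lemma \ref{l1}. By exchanging $X$ and $X''$ we may take $t>0$. Put
\[
A=1+N^{1/2}t\le2N^\eps,\qquad \mu=e^{t/\sqrt k},\qquad b=N(g_t-\id).
\]
There are three steps. We first produce the drift $b$ in an independent sample by inserting and deleting points. We then impose the constraint on the sum. Finally we remove a small time change.

\medskip
\noindent\textbf{Step 1. Insertion and deletion.} By the Appendix, $b$ is concave, vanishes at $0$ and $1$, and satisfies
\begin{equation}\label{b1}
\begin{gathered}
|b'|\le CNt\lambda,\quad |b''|\le CNt/\bar u,\quad b\le\bar u(|b'|+CNt)\qquad(\bar u\ge N^{-2}),\\
|b'|\ge cNt\qquad(\bar u\le1/25).
\end{gathered}
\end{equation}
For $0<u\le v\le1/2$, and symmetrically near $1$,
\begin{equation}\label{b2}
0\le\log\frac{g_t'(u)}{g_t'(v)}\le Ct\log\frac vu,\qquad b'(u)-b'(v)\le CNt\sqrt{v/u},
\end{equation}
the last inequality being for $v\ge N^{-2}$. Choose an absolute $C_0$ such that $Nt>C_0$ implies $b(1/50)\ge4$ and $b(49/50)\ge4$. In this step we assume $Nt>C_0$.

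Between neighbouring points of the grid $\{j/(N+1)\}$, $b$ varies by at most $Ct\log N=o(1)$. Let $m_0=[\max b]-1$ and $M=2m_0+1$. For $1\le m\le m_0$, let $v_m$ and $v_{M-m}$ be the first and the last grid points where $b\ge m$. Put $v_0=0$, $v_M=1$ and
\[
d_m=\min(m,M-m),\quad \alpha_m=d_m-d_{m-1},\quad J_m=[v_{m-1},v_m],\quad \ell_m=(N+1)|J_m| .
\]
Thus $\alpha_m\in\{0,\pm1\}$ and $0\le b(v_m)-d_m\le Ct\log N$. The total variation of $b$ on each block $J_m$ lies between $1/2$ and $4$.

Let $\lambda_m$ be the mean of $\lambda$ on $J_m$; note that $\lambda_m\le1+\min_{J_m}\lambda$. Call $J_m$ a \emph{tail block} if $\bar u\le1/25$ on it. The end blocks $J_1,J_M$ are tail blocks. By \eqref{b1},
\begin{equation}\label{ell}
1/\ell_m\le Ct\lambda_m\le N^{-0.48},\qquad t\ell_m\le C\ \text{ for tail blocks}.
\end{equation}
For an \emph{inner} block, $1<m<M$, put $h_m=\int_{J_m}du/\bar u$. Since $1/\bar u\le C|b'|/b$ where $N^{-2}\le\bar u\le1/25$, we have $h_m\le C/\min(d_{m-1},d_m)+25|J_m|$. Hence
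\begin{equation}\label{h}
\sum_{1<m<M}h_m^2\le C,\qquad \bar u\asymp\bar v_m\text{ on }J_m,\qquad h_m\asymp|J_m|/\bar v_m .
\end{equation}

Let $Y'=r\cdot X'$ have law $\mathsf P$. Let $V_m$ be its point of rank $(N+1)v_m$, with $V_0=0$ and $V_M=1$, and put $J_m'=[V_{m-1},V_m]$. With an independent gamma$(N+1)$ variable $G$, define
\[
G_m'=G|J_m'|,\qquad T_m=H_{\ell_m+\alpha_m}^{-1}\circ H_{\ell_m},\qquad G_m=T_m(G_m').
\]
The $G_m'$ are independent gamma$(\ell_m)$ variables. So the variables $\zeta_m=G_m-G_m'-\alpha_m$ are independent and centred. By the Appendix,
\begin{equation}\label{T}
\EE e^{c\sqrt{\ell_m}|\zeta_m|}\le2,\qquad \Big|\frac{T_m(x)}x-1\Big|+|T_m'(x)-1|\le\frac C{\ell_m}\quad(x\ge\ell_m/2).
\end{equation}
Let $L$ be the increasing bijection of $[0,1]$ that maps each $J_m'$ affinely onto an interval of length $G_m/\sum_lG_l$.

If $\alpha_m=1$, insert a point $\xi_m$ at a uniform relative position in $J_m'$. If $\alpha_m=-1$, delete one of the $\ell_m-1$ interior points of $J_m'$, of uniformly chosen rank, and call it $\xi_m$. Apply $L$ to the $N$ \emph{modified points} so obtained, and let $Y$ be the vector whose points are the images. The new block lengths are Dirichlet with parameters $\ell_m+\alpha_m$, whose sum is $N+1$. Given these lengths, the $m$th block contains $\ell_m+\alpha_m-1$ independent uniform points. Hence $Y$ has law $\mathsf P$.

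Let $\omega$ consist of $X'$, $G$, the relative positions of the insertions and the ranks of the deletions. It is independent of $r$. Let $\pi$ be the law of $(\omega,r)$, let $R(\omega,r)$ be the radius of $Y$, and put
\[
\mathcal E(\omega,r)=1+\max_m|N(L(V_m)-V_m)-d_m|+N\|L-g_t\|+N|R-r| .
\]
Let $\Pi(u)=\sum\alpha_m1\{\xi_m\le u\}$, and let $\hat\Pi$ be the linear interpolation of the values $d_m$ at the $V_m$. Then $|\Pi-\hat\Pi|\le1$ and $e_Y\circ L=e_{Y'}+\Pi-N(L-\id)$. Therefore
\begin{equation}\label{eL}
\|e_Y\circ L-e_{Y'}\|\le\mathcal E .
\end{equation}

\begin{lemma}\label{l2}
Under $\pi$, $\mathcal E\prec A^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l2}.} Fix $1\le s\le N^\eps$ and put $\tau=A\sqrt s\le A^2+s$. All bounds below hold outside an event of probability $Ce^{-s}$. By \eqref{ell} we may assume $|G_m'/\ell_m-1|\le1/10$ for all $m$. Then $|J_m'|\asymp|J_m|$ and $\bar V_m\asymp\bar v_m$.

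By \eqref{ell}, $\sum_{l\le m}1/\ell_l\le CA^2\int_0^{v_m}\lambda^2$ and $v_1\ge N^{-0.53}$. For each $i\ge0$ with $2^{-i}\ge v_1$, apply Bernstein's maximal inequality at probability level $e^{-s-i}$ to the indices with $v_m\le2^{-i}$. This gives, for all $m$,
\[
\Big|\sum_{l\le m}\zeta_l\Big|\le C\tau v_m^{1/4},\qquad \Big|\sum_{l\le m}(G_l'-\ell_l)\Big|\le C\sqrt{Ns}\,v_m^{1/3}.
\]
The same holds for sums over $l>m$, with $1-v_m$ in place of $v_m$. Hence $|V_m-v_m|\le C\sqrt{s/N}\,\bar v_m^{1/3}$, and $b$ varies by at most $C\tau\bar v_m^{1/4}$ between $v_m$ and $V_m$. Also
\[
L(V_m)-V_m=\frac{d_m+\sum_{l\le m}\zeta_l-V_m\sum_l\zeta_l}{G+\sum_l\zeta_l},
\]
where $d_m\le CNt\bar v_m^{1/4}$ and the denominator is $N+O(\sqrt{Ns})$. It follows that
\begin{equation}\label{nodes}
|N(L(V_m)-V_m)-d_m|+|b(V_m)-d_m|\le C\tau\bar V_m^{1/4}.
\end{equation}
Let $f\ge0$ be $b$ minus its linear interpolation at the $V_m$. Since $\bar u^{1/4}$ is concave,
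\begin{equation}\label{interp}
N|L-g_t|+|\hat\Pi-b|\le C\tau\bar u^{1/4}+2f .
\end{equation}
The oscillation of $b$ on each $J_m'$ is at most $C\tau$, so $f\le C\tau$. This bounds all terms of $\mathcal E$ except $N|R-r|$.

For that term we need more about $f$. On an inner tail block, \eqref{b1}, \eqref{ell} and \eqref{h} give $f\le CNt|J_m|^2/\bar v_m\le Ch_m$. The sum of $h_m$ over the other inner blocks is bounded. On $J_1'$, \eqref{b2} gives $f(u)\le b(u)-ub'(V_1)\le CNt\sqrt{uV_1}$, where $NtV_1\le C$. The block $J_M'$ is symmetric. Thus
\begin{equation}\label{f}
\sum_{1<m<M}h_m\big(\tau\bar v_m^{1/4}+\max_{J_m'}f\big)\le C\tau,\qquad\int|\hat\Pi-b|\,dz\le C\tau .
\end{equation}

Let $S=\sum Y_i$ and $S'=\sum Y_i'$. We have $Q\circ g_t=\mu Q$, $\sum\alpha_mQ(\xi_m)=-\int\Pi\,dQ$ and $\int b\,dQ=Nk(1-1/\mu)$. Summing over the modified points $u$, we get
\begin{equation}\label{SS}
\frac{S-S'}{\sqrt k}=\sum_u\{z(L(u))-z(g_t(u))\}-\mu\int(\Pi-b)\,dz+(\mu-1)\frac{S'-Nk}{\sqrt k}.
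\end{equation}
The last term is $O(\tau)$ by Bernstein's inequality.

In the first sum, a point of an inner block contributes at most $C|L(u)-g_t(u)|/\bar v_m$. By \eqref{interp} and \eqref{f}, the inner blocks contribute $O(\tau)$ in all. On $J_1'$, the ratio $L(u)/u$ is constant and $g_t(u)/u=\int_0^1g_t'(\theta u)\,d\theta$. So \eqref{b2} and \eqref{nodes} give
\[
|z(L(u))-z(g_t(u))|\le C\Big|\log\frac{L(u)}{g_t(u)}\Big|\le\frac{C\tau}{\ell_1}+Ct\log\frac{V_1}u .
\]
The sum of $\log(V_1/u)$ over this block is gamma$(\ell_1)$, and we may assume it is at most $2\ell_1$. So $J_1'$, and likewise $J_M'$, contributes $O(\tau)$.

Given the $G_m'$, the $\xi_m$ are independent and uniform on their blocks, and $\int(\hat\Pi-\Pi)\,dz$ is $\sum\alpha_mz(\xi_m)$ minus its conditional mean. The inner terms have ranges at most $Ch_m$, so Hoeffding's inequality applies by \eqref{h}. The two end terms have exponential tails, since $|z(\xi_1)-z(V_1)|\le C\log(V_1/\xi_1)$ and symmetrically. Thus this integral is $O(s)$.

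With \eqref{f}, we conclude that $|S-S'|\le C\sqrt k(\tau+s)$. Hence $N|R-r|=N\sqrt k|\log(S/S')|\le C(\tau+s)$. \qed

\begin{lemma}\label{l3}
Let $\mathcal I=[-N^{-1/2+\eps},N^{-1/2+\eps}]$. For $\omega$ outside a negligible set, $\mathcal E(\omega,\cdot)$ is $CAN^{1/2}$-Lipschitz on $\mathcal I$, and for all $r\in\mathcal I$ and all $u$,
\[
|\partial_rR-1|\le CAN^{-1/2},\qquad |L(u)-u|\le Ct\bar u\lambda(u).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l3}.} Call $\omega$ \emph{regular} if the following hold for every $r\in\mathcal I$:
\begin{itemize}
\item $1/2\le G_m'/\ell_m\le2$ for all $m$;
\item $\lambda\le N^{3\eps}$ at the points of $Y'$ and at the $\xi_m$;
\item the sum of $\lambda^3$ over the points of $Y'$ is at most $CN$.
\end{itemize}
Outside a negligible event, the random $r$ lies in $\mathcal I$ and these properties hold at that $r$ with room to spare. For the third, use truncation and Hoeffding's inequality. Moving $r$ within $\mathcal I$ changes the quantities involved by factors $1+o(1)$, by \eqref{g2} and because $|\partial_r\log|J_m'||\le C\log N$. So the irregular $\omega$ form a negligible set.

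Fix a regular $\omega$, write a dot for $\partial_r$, and let $p_m=|J_m'|$. Since $p_m\asymp|J_m|$ for all $m$, the mean and the minimum of $\lambda$ on $J_m'$ are both of order $\lambda_m$. Thus $\dot p_m=\int_{J_m'}\varphi'=O(p_m\lambda_m)$. By \eqref{ell} and \eqref{T}, $G_m/G_m'-1$ is $O(t\lambda_m)$ and its derivative is $O(t\lambda_m^2)$. Hence $\sum p_l(G_l/G_l'-1)$ and its derivative are $O(t)$. The slope $\sigma_m=(G_m/G_m')/\sum p_lG_l/G_l'$ of $L$ on $J_m'$ therefore satisfies
\[
|\sigma_m-1|\le Ct\lambda_m=o(1),\qquad|\dot\sigma_m|\le Ct\lambda_m^2 .
\]
A point $u=g_r(u_0)$ stays in one block $J_m'$ as $r$ varies, and
\[
L(u)-u=\sum_{l<m}(\sigma_l-1)p_l+(\sigma_m-1)(u-V_{m-1}).
\]
This is $O(t\int_0^u\lambda)$, with derivative $O(t\int_0^u\lambda^2)$. The same holds from the right, so
\begin{equation}\label{der}
|L(u)-u|\le Ct\bar u\lambda(u),\qquad\Big|\frac d{dr}(L(u)-u)\Big|\le Ct\bar u\lambda(u)^2 .
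\end{equation}
By \eqref{g1}, $U=L(u)$ then satisfies $\dot U=\varphi(U)(1+O(t\lambda(u)^2))$. This covers the points of $Y$ that come from $Y'$. An inserted point $U$ of $Y$ is a fixed convex combination of $L(V_{m-1})$ and $L(V_m)$, so $0\le\dot U\le2\varphi(U)$ by concavity of $\varphi$. Moreover, by \eqref{ell} and \eqref{h},
\[
\sum_m\lambda(\xi_m)\le2N^{3\eps}+Ct\sum_m\ell_m\lambda_m^2\le CAN^{1/2}.
\]
Together with \eqref{der} this gives $|S-S'|\le CA\sqrt{Nk}$, so $S\ge Nk/2$. Summing over the points $U$ of $Y$,
\[
\dot R-1=\frac1S\sum_UQ(U)\Big(\frac{\dot U}{\varphi(U)}-1\Big).
\]
Since $Q\le Ck\lambda$, this is $O(t+AN^{-1/2})=O(AN^{-1/2})$.

Finally, $\frac d{dr}b(u)=N(\varphi(g_t(u))-\varphi(u))=O(Nt)$. With \eqref{der} and the bound on $\dot R$, each term of $\mathcal E$ is $CAN^{1/2}$-Lipschitz. \qed

\medskip
\noindent\textbf{Step 2. The constraint on the sum.} Lemma \ref{l3} will show that fixing the radius of $Y$ changes the density of $X'$ only by a factor $1+O(AN^{-1/2})$. Such a change can be undone by altering few coordinates. The proof combines Marton's sequential coupling \cite{Ma} with the energy inequality for martingales \cite{Ga}.

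\begin{lemma}\label{l4}
Let $\rho$ be a probability density with respect to $\mathsf P$, with $|\rho-1|\le\eta=aN^{-1/2}\le1/2$ and $a\ge1$. There are $Y^1$ of law $\rho\mathsf P$ and $Y^2$ of law $\mathsf P$ such that
\[
\mathcal H:=\sum_i1\{Y_i^1\ne Y_i^2\}\Big(1+\frac{|Y_i^1-k|+|Y_i^2-k|}{\sqrt k}\Big)\prec a^2 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l4}.} Under $\mathsf P$, let $\rho_i$ be the conditional mean of $\rho$ given $y_1,\dots,y_i$. Let $s_i^2$ be the conditional variance of $\rho_i$ given $y_1,\dots,y_{i-1}$. At stage $i$, couple maximally the laws $(\rho_i/\rho_{i-1})\,dH_k$, evaluated along $Y^1$, and $dH_k$.

On the event of disagreement, each of the two variables has a subprobability density at most $2|\rho_i-\rho_{i-1}|$. By \eqref{g1} and the Cauchy--Schwarz inequality, the $i$th term $\mathcal H_i$ of $\mathcal H$ satisfies $\EE(e^{c\mathcal H_i}\mid\text{past})\le1+Cs_i$. Thus $\EE\exp(c\mathcal H-C\sum s_i)\le1$.

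Under $\mathsf P$, the conditional mean of $\sum_{l\ge i}s_l^2$ given $y_1,\dots,y_{i-1}$ is a conditional variance of $\rho$, so it is at most $\eta^2$. Put $\Xi=\eta^{-2}\sum s_i^2$. Expanding $\Xi^p$ over ordered indices and conditioning successively gives $\EE\Xi^p\le p!$. So $\EE e^{\Xi/2}\le2$ under $\mathsf P$, and $\EE e^{\Xi/2}\le3$ under $\rho\mathsf P$. It remains to note that $\sum s_i\le a\,\Xi^{1/2}\le a^2+\Xi$. \qed

\medskip
We impose the constraint softly. Let $\nu$ have density
\[
c_N\exp\Big(-N^{0.1}k^{-1/2}\Big|\sum y_i-Nk\Big|\Big)
\]
with respect to $\mathsf P$. This density is a function $\psi$ of the radius. So under $\nu$ the direction still has law $\mathsf D$ and is independent of the radius. By \eqref{gam},
\begin{equation}\label{psi}
\psi\le N,\qquad\psi(r)\le N\exp(-cN^{0.05})\ \text{ for }|r|\ge N^{-1.05}.
\end{equation}

\begin{lemma}\label{l5}
There are $Y,Y''$, each of law $\nu$, and a random increasing bijection $\chi$ of $[0,1]$, such that
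\[
w:=1+N\|\chi-\id\|+\|e_Y\circ\chi-e_{Y''}\circ g_{-t}\|\prec A^2 .
\]
Outside a negligible event, $|\chi(u)-u|\le N^{-1.05}$ whenever $\bar u\le N^{-0.6}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l5}.} If $Nt\le C_0$, take $Y''=Y$ and $\chi=g_{-t}$. Otherwise run Step 1 under the probability $\pi^*=\psi(R)\pi$. Then $Y$ has law $\nu$. By \eqref{psi}, negligible events remain negligible.

Under $\pi$, Lemmas \ref{l2} and \ref{l3} and the inequality $AN^{1/2}|r|\le A^2+Nr^2$ give $\mathcal E(\omega,0)\prec A^2$. Call $\omega$ \emph{good} if it is regular and $\mathcal E(\omega,0)\le N^{3\eps}$. For good $\omega$, the map $R(\omega,\cdot)$ sends $\mathcal I_\omega=\{r\in\mathcal I:|R|\le1/N\}$ bijectively onto $[-1/N,1/N]$, and $|r|\le CN^{-0.97}$ on $\mathcal I_\omega$. There $\gamma(r)/\gamma(R)=1+O(N^{-0.94})$. A change of variable and \eqref{psi} give
\begin{equation}\label{jac}
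\int_{\mathcal I_\omega}\psi(R(\omega,r))\gamma(r)\,dr=1+O(AN^{-1/2}).
\end{equation}
Let $E$ be the event that $\omega$ is good and $r\in\mathcal I_\omega$. Its complement is negligible under $\pi^*$. Extend the function \eqref{jac} by $1$ to the remaining $\omega$ and normalize it. We see that, up to a negligible total variation error, the $\pi^*$-law of $\omega$ has density $1+O(AN^{-1/2})$ with respect to its $\pi$-law. On $E$ we have $\mathcal E\le\mathcal E(\omega,0)+1$ and $N|r|\le\mathcal E+1$. Thus
\[
\mathcal E+N|r|\prec A^2\quad\text{under }\pi^* .
\]

It also follows that $X'$ coincides, outside a negligible event, with a vector $X^1$ whose density with respect to $\mathsf D$ is $1+O(AN^{-1/2})$. Put $Y^1=r_1\cdot X^1$, with $r_1$ independent and of density $\gamma$. Lemma \ref{l4} gives $Y^2=r_2\cdot X''$ of law $\mathsf P$, with $\mathcal H\prec A^2$. Outside a negligible event, $N|r_1-r_2|\le C\mathcal H$. Put $Y''=r_3\cdot X''$, with $r_3$ independent and of density $\psi\gamma$. Then $Y''$ has law $\nu$.

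Let $r_4=r-r_1+r_2-r_3$, so that $Nr_4\prec A^2$. When $X'=X^1$, the vectors $Y'$ and $r_4\cdot Y''$ differ in at most $\mathcal H$ coordinates. Take $\chi=L\circ g_{r_4-t}$. By \eqref{g2}, \eqref{scale} and \eqref{eL},
\[
\|e_Y\circ\chi-e_{Y''}\circ g_{-t}\|\le\mathcal E+\mathcal H+N|r_4|,\qquad N\|\chi-\id\|\le\mathcal E+N|r_4| .
\]
Finally, outside a negligible event, \eqref{g1}, \eqref{g2} and Lemma \ref{l3} give $|\chi(u)-u|\le CN^{-1.09}\log N$ for $\bar u\le N^{-0.6}$. \qed

\medskip
\noindent\textbf{Step 3. Removal of the time change.} We cannot simply drop $\chi$, because some intervals of length $1/N$ contain an unbounded number of points. Instead we round the points at random, couple the rounded counts, and draw the points again.

\begin{lemma}\label{l6}
Consider two sums of independent Bernoulli variables, with parameters $(p_i)$ and $(p_i')$ and with variances at least $v$. Let $\Delta=\sum|p_i-p_i'|$. Their quantile functions differ by at most $3\Delta+1$ on $(Ce^{-cv},1-Ce^{-cv})$.
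\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l6}.} We may assume that $v$ is large. Interpolate the parameters linearly in $\theta\in[0,1]$. The corresponding sum $\Sigma_\theta$ has probabilities $q(j)$ and, by concavity, variance $v_\theta\ge v$.

The laws proportional to $2^jq(j)$ and $2^{-j}q(j)$ are again those of Bernoulli sums. Their means are shifted by at least $v_\theta/2$, upwards and downwards respectively. By Darroch's theorem \cite{Da}, the law of a Bernoulli sum is unimodal, with every mode within $1$ of the mean. Hence $q(j\pm1)\le2q(j)$ when $|j-\EE\Sigma_\theta|\le v_\theta/3$.

Differentiating in each parameter gives $|\partial_\theta\PP(\Sigma_\theta\le j)|\le\Delta(q(j)+q(j+1))$. Add to $\Sigma_\theta$ an independent uniform variable on $(0,1)$. On $[j,j+1]$, with $j$ in the above range, the resulting distribution function has slope $q(j)$ and $\theta$-derivative at most $3\Delta q(j)$ in absolute value. By Bernstein's inequality, the quantiles under consideration stay in that range. They are therefore $3\Delta$-Lipschitz in $\theta$. Removing the uniform variable costs at most $1$. \qed

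\medskip
\noindent\textbf{Proof of Lemma \ref{l1}.} Start from Lemma \ref{l5} and put $\tilde Y=t\cdot Y''$. Let $\mathcal N$ and $\tilde{\mathcal N}$ be the counting functions of the points of $Y$ and $\tilde Y$, and let $\tilde b=b\circ g_{-t}$. Then
\begin{equation}\label{levy}
e_{Y''}\circ g_{-t}-e_Y=\tilde{\mathcal N}+\tilde b-\mathcal N,\qquad\|\tilde{\mathcal N}+\tilde b-\mathcal N\circ\chi\|\le w .
\end{equation}
Let $\mathcal C(y)$ be the largest number of points of $y$ in an interval of length $N^{-1.05}$. By \eqref{psi}, $\nu(\mathcal C>j)\le N^{2-0.05j}$, so $\mathcal C(Y)\prec1$. Outside a negligible event,
\begin{equation}\label{tails}
|\tilde{\mathcal N}+\tilde b-\mathcal N|\le w+\mathcal C(Y)\qquad\text{for }\bar u\le N^{-0.6}.
\end{equation}

\emph{Rounding.} Take equally spaced nodes $N^{-0.6}=x_0<\dots<x_{j_*}=1-N^{-0.6}$, with $j_*=[N^{0.9}]$. On each cell, $\tilde b$ varies by $o(1)$. Independently, give each point $u\in(x_j,x_{j+1}]$ the label $j$ with probability $(x_{j+1}-u)/(x_{j+1}-x_j)$, and the label $j+1$ otherwise. For $-1\le j\le j_*$, let $\Sigma_j$ be $\mathcal N(x_0)$ plus the number of labels at most $j$. The \emph{record} of $Y$ consists of the $\Sigma_j$ and of the points outside $(x_0,x_{j_*}]$. Define the record of $\tilde Y$ in the same way.

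Given $Y$, the $\Sigma_j$ with $0\le j<j_*$ are independent, because $\Sigma_j$ involves only the choices made in one cell. We may therefore generate $\Sigma_j$ and $\tilde\Sigma_j$ by applying their conditional quantile functions to one uniform variable, independently for different $j$.

Fix $j$, and let $\eta_i$, $i\in\mathbb Z$, be independent and uniform on $[x_j,x_{j+1}]$. For a bounded integer-valued function $F$, put
\[
\Sigma[F]=\sum_{i\ge1}1\{F(\eta_i)\ge i\}-\sum_{i\le0}1\{F(\eta_i)<i\}.
\]
This is monotone in $F$, and $\Sigma[F+1]=^d\Sigma[F]+1$. Conditionally, $\Sigma_j=^d\Sigma[\mathcal N]$ and $\tilde\Sigma_j=^d\Sigma[\tilde{\mathcal N}]$. By \eqref{levy}, $\tilde\Sigma_j+\tilde b(x_j)$ lies stochastically between the two variables
\[
\Sigma[\mathcal N(\cdot\pm w/N)]\pm(w+1).
\]
Outside a negligible event, $w\le N^{3\eps}$ and every subinterval of $[0,1]$ of length $N^{-0.9}/10$ contains between $cN^{0.1}$ and $CN^{0.1}$ points of $Y$. Then the Bernoulli sums $\Sigma[\mathcal N]$ and $\Sigma[\mathcal N(\cdot\pm w/N)]$ have variances at least $cN^{0.1}$, and their parameters differ by at most $Cw$ in total. Use Lemma \ref{l6} for $0\le j<j_*$, and \eqref{tails} for $j=-1$ and $j=j_*$. With $x_{-1}=x_0$, we get
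\begin{equation}\label{rec}
\max_j|\tilde\Sigma_j+\tilde b(x_j)-\Sigma_j|\prec A^2 .
\end{equation}

\emph{Redrawing.} Keep only the two records, and draw each vector again from its conditional law given its own record. This preserves both laws. We couple the two drawings as follows.

There are $n_j=\Sigma_j-\Sigma_{j-1}$ points with label $j$. Under $\mathsf P$, given the record, they would be independent, with density proportional to the tent function at $x_j$ (a half tent at the two extreme nodes). The actual conditional law is this product law reweighted by the density of $Y$, or of $\tilde Y$, with respect to $\mathsf P$. With $S=\sum y_i$, the density of $\tilde Y$ is proportional to
\[
\exp\{-N^{0.1}k^{-1/2}|S/\mu-Nk|+(1-1/\mu)S\},
\]
and that of $Y$ is obtained for $\mu=1$. Both logarithms are $2N^{0.1}$-Lipschitz in $S/\sqrt k$. By \eqref{g1}, $z$ varies by at most $CN^{-0.3}$ on a tent. So, when the points are drawn one at a time, each conditional density is at least $1-CN^{-0.2}$ times the tent density.

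For each $j$, prepare one list of independent proposals from the tent density, common to both vectors. The $l$th point with label $j$ can be taken equal to the $l$th proposal, unless an independent Bernoulli variable of parameter $CN^{-0.2}$ declares a failure. After a failure the point still lies in its tent. When all $n_j,\tilde n_j\le CN^{0.1}$, which holds outside a negligible event, the probability that some label has $i$ or more failures is at most $N(CN^{-0.1})^i$. So the largest number of failures at one label is $\prec1$.

On $[x_j,x_{j+1}]$, the new function $\mathcal N$ equals $\Sigma_{j-1}$ plus the contributions of the labels $j$ and $j+1$, and likewise for $\tilde{\mathcal N}$. These contributions differ by at most $|n_j-\tilde n_j|+|n_{j+1}-\tilde n_{j+1}|$ plus the number of failures at the two labels. By \eqref{levy}, \eqref{tails} and \eqref{rec}, the new vectors $Y$ and $Y''=(-t)\cdot\tilde Y$ satisfy
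\[
\|e_Y-e_{Y''}\circ g_{-t}\|\prec A^2 .
\]
Let $X$ and $X''$ be their directions. By \eqref{psi}, outside a negligible event both radii are at most $N^{-1.05}$ in absolute value. Then $\|e_X-e_Y\|\le\mathcal C(Y)\prec1$, and similarly for $X''$. This proves Lemma \ref{l1}, and with it Theorem \ref{t3}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{t4}.} Let $B$ be a Brownian bridge. The variable $\int B\,dz$ has variance $1$ and covariance $\varphi(u)$ with $B(u)$. So $W_N\circ Q=B-\varphi\int B\,dz$ defines a $k$-Shorack process. With $\Phi=e_Y-N^{1/2}B$,
\begin{equation}\label{proj}
N^{1/2}(\Lambda_N^\circ-W_N)\circ Q=\Phi-\varphi\int\Phi\,dz .
\end{equation}
We need one coupling that controls both $\Phi$ and its integral. We use the dyadic scheme of \cite{KMT}. The local bound on $\Phi$ is that of \cite{MvZ}, derived in the manner of \cite[Chapter 10]{Po}. The integral is treated through its Haar expansion, as in \cite{Ko}.

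For a dyadic interval $I$, let $\Delta_I$ be the tent of height $1$ on $I$. Let $i(I)\ge1$ be the rank of $I$ in its generation, counted from the nearer end of $[0,1]$. Write $B=\frac12\sum|I|^{1/2}Z_I\Delta_I$, with independent standard normal $Z_I$.

Start with $n_{[0,1]}=N$. When $I$ is split, the count $n_{I^-}$ of its left half is the binomial$(n_I,1/2)$ quantile transform of $Z_I$. Tusn\'ady's lemma \cite{BM} states that
\[
\Big|n_{I^-}-\frac{n_I}2\Big|\le1+\frac{\sqrt{n_I}|Z_I|}2,\qquad\Big|n_{I^-}-\frac{n_I}2-\frac{\sqrt{n_I}Z_I}2\Big|\le1+\frac{Z_I^2}8 .
\]
Stop when $|I|\le1/N$, and put $n_I$ independent uniform points in each terminal interval. These are the points of $Y$, and
\[
\Phi=\sum_{I\text{ split}}\epsilon_I\Delta_I+\sum_{I\text{ terminal}}f_I,\qquad \epsilon_I=n_{I^-}-\frac{n_I+\sqrt{N|I|}Z_I}2 .
\]
Here $f_I=e_I-\sqrt{N|I|}B_I$, where $e_I$ is the centred counting function of the points in $I$. The $B_I$ are standard bridges carried by the terminal intervals, independent of each other and of the counts.

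Let $\eta_I=|\sqrt{n_I}-\sqrt{N|I|}|$. For a child $I'$ of $I$, Tusn\'ady's lemma gives $\eta_{I'}\le\eta_I/\sqrt2+C(1+|Z_I|)$. Hence
\[
\eta_I^2\le C\sum_{J\supsetneq I}(|I|/|J|)^{1/2}(1+Z_J^2),\qquad|\epsilon_I|\le1+Z_I^2/8+\eta_I|Z_I|/2 .
\]
Set $\epsilon_I=0$ for terminal $I$. If weights $c_I\ge0$ have sum at most $1$ in each generation, then
\begin{equation}\label{F}
\EE\exp\Big(c\sum c_I(1+\eta_I^2+|\epsilon_I|)\Big)\le\exp\Big(C\sum c_I\Big).
\end{equation}
Indeed, the sum on the left is dominated by a combination of the $1+Z_J^2$ whose coefficients are bounded and have total at most $C\sum c_I$.

If $u$ is an endpoint of a terminal interval $I$, then $\Delta_J(u)=0$ for $|J|\le|I|$, and always $\Delta_J(u)\le\min(1,2\bar u/|J|)$. So $\sum_J\Delta_J(u)\le C\log(1+i(I))$. As $\sum\epsilon_J\Delta_J$ is affine on $I$, \eqref{F} gives
\begin{equation}\label{loc}
\EE\exp\Big(c\sup_I\Big|\sum_J\epsilon_J\Delta_J\Big|+c\eta_I^2\Big)\le(1+i(I))^C .
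\end{equation}
Also $\|f_I\|\le2+2\eta_I^2+\|B_I\|$. Therefore
\begin{equation}\label{loc2}
\PP\Big(\sup_I|\Phi|>C\log(1+i(I))+s\Big)\le C\,i(I)^{-2}e^{-cs}.
\end{equation}
Summing over the terminal intervals, we find that $|\Phi(u)|\le C\log(2+N\bar u)+s$ for all $u$, outside an event of probability $Ce^{-cs}$.

By \eqref{g1}, $\int\Delta_I\,dz\le C/i(I)$. Given the earlier generations, the $\epsilon_I$ of one generation are independent and symmetric. Given all the splits, the $\int f_I\,dz$ are independent. Each of them is a sum of $n_I\le2+2\eta_I^2$ independent centred variables and one centred Gaussian variable, all with exponential tails on the scale $C/i(I)$.

So, for $|\theta|\le c$, the term of $\int\Phi\,dz$ indexed by $I$ has conditional Laplace transform at most $\exp(C\theta^2(1+\eta_I^2)/i(I)^2)$. The exponential supermartingale, the Cauchy--Schwarz inequality and \eqref{F} give $\EE\exp(\theta\int\Phi\,dz)\le\exp(C\theta^2\log N)$ for $|\theta|\le c$. Thus
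\begin{equation}\label{int}
\PP\Big(\Big|\int\Phi\,dz\Big|>C(\sqrt{s\log N}+s)\Big)\le2e^{-s}.
\end{equation}
Finally, $\varphi(u)\log N\le C\log(2+N\bar u)$ by \eqref{g1}. Theorem \ref{t4} now follows from \eqref{proj} and Theorem \ref{t3}. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}.} For each $n$, draw $W_N$ from its conditional law given the spacings. If $k\le N^p$, then $\log n=O(\log N)$. Take $s=(2/c)\log n$ in Theorem \ref{t4} and apply the Borel--Cantelli lemma. Since $\|\beta_N-\beta_N^\circ\|\le(k/N)^{1/2}$, (i) follows. Part (ii) holds because $y^{\theta-1/2}\log(2+y)$ is bounded for $y\ge1$. \qed

\begin{conclusion}
The rate $a_N$ belongs to the representation \eqref{rep}. With a different coupling, linearization costs only a bounded number of observations, and the factor $\log N$ arises only in the passage to a Gaussian process.
\end{conclusion}

\section{The best constant}

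Consider a family of pairs of processes $(\xi,\xi')$, each pair having a sample size $N$. Call $a\ge0$ \emph{admissible} if there are $C',c',\eps'>0$ such that every pair can be coupled with
\[
\PP\big(N^{1/2}\|\xi-\xi'\|>a\log N+s\big)\le C'e^{-c's},\qquad0\le s\le N^{\eps'} .
\]
Let $a^*$ be the infimum of the admissible numbers for the uniform empirical process and the Brownian bridge. Bretagnolle and Massart \cite{BM} proved this inequality with $a=12$, $C'=2$ and $c'=1/6$, so $a^*\le12$. We do not compute $a^*$, but we show that the spacings have the same constant.

\begin{theorem}\label{t5}
Take any family of triples $(n,k,\kappa)$ satisfying (K) in which every large $N$ occurs. The infimum of the admissible numbers for $\beta_N^\circ$ and the $k$-Shorack process equals $a^*$. Moreover, for any couplings and any $a<1/4$,
\[
\PP\big(N^{1/2}\|\beta_N^\circ-W_N\|>a\log N\big)\to1\qquad\text{as }N\to\infty .
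\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{t5}.} \emph{From independent samples to spacings.} Let $a$ be admissible for the uniform empirical process, and fix a small $\vartheta>0$. Primed constants may depend on $a$ and $\vartheta$.

In the dyadic scheme, now also stop at $I$ as soon as $i(I)\ge\log^2N$ and $N|I|\ge N^\vartheta$. Call these terminal intervals \emph{large}. They have $i(I)\le2\log^2N$, so there are at most $C\log^3N$ of them. All have $n_I\ge N^\vartheta/2$, except with probability $N\exp(-cN^\vartheta)$. Given the splits, couple the points of each large interval with $B_I$ by an admissible coupling, independently for different $I$. Write
\[
f_I=f_I^{(1)}+f_I^{(2)},\qquad f_I^{(1)}=e_I-\sqrt{n_I}B_I,\qquad \|f_I^{(2)}\|\le\eta_I^2+\|B_I\|^2 .
\]

The bounds \eqref{F} and \eqref{loc} remain valid. The other terminal intervals have rank at most $CN^\vartheta\log^2N$, and \eqref{loc2} applies to them. A union bound gives, for a small enough $\eps'$ and $s\le N^{\eps'}$,
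\begin{equation}\label{sup}
\PP\big(\|\Phi\|>(a+C\vartheta)\log N+s\big)\le C'e^{-c's}.
\end{equation}

The variables $\int f_I^{(2)}dz$ are conditionally independent and Gaussian, with variances at most $C\eta_I^2/i(I)^2$. So the proof of \eqref{int} covers all terms of $\int\Phi\,dz$ except the $\int f_I^{(1)}dz$. These are conditionally independent and centred, and are bounded by $C\|f_I^{(1)}\|/\log^2N$.

Restrict each of them to the event $\{\|f_I^{(1)}\|\le a\log N+N^{\eps'}\}$. As the conditional mean of $\|f_I^{(1)}\|^2$ is at most $CN$, this changes the sum of their means by $o(1)$. The restricted variables have exponential tails on the scale $C'/\log N$, and there are at most $C\log^3N$ of them. By Bernstein's inequality, for $1\le s\le N^{\eps'}$,
\[
\Big|\int\Phi\,dz\Big|\le C'(\sqrt{s\log N}+s)\le\vartheta\log N+C's
\]
outside an event of probability $C'e^{-c's}$. By \eqref{proj}, \eqref{sup} and Theorem \ref{t3}, $a+C\vartheta$ is admissible for the spacings. Let $\vartheta\to0$.

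\emph{From spacings to independent samples.} Let $a$ be admissible for the spacings, with Shorack process $W_N$. Attach the vector $Y$ of Theorem \ref{t3}, conditionally independently of $W_N$ given the spacings. Then $S=\sum Y_i$ is independent of $W_N$.

Let $Z$ be the standard normal quantile transform of $S$. Since $S$ is a sum of $Nk$ exponential variables, the quantile inequality of \cite[Lemma 1]{KMT} gives $|S-Nk-\sqrt{Nk}Z|\le C(1+Z^2)$ when $|Z|\le c\sqrt{Nk}$. The process $B=W_N\circ Q-Z\varphi$ is a Brownian bridge, and
\[
e_Y-N^{1/2}B=N^{1/2}(\Lambda_N^\circ-W_N)\circ Q-k^{-1/2}(S-Nk-\sqrt{Nk}Z)\varphi .
\]
By Theorem \ref{t3}, this differs from $N^{1/2}(\beta_N^\circ-W_N)\circ Q$ by a function of norm $\prec1$. So $a$ is admissible for the uniform empirical process.

\emph{The lower bound.} This is the classical Erd\H os--R\'enyi argument on short increments; compare \cite{KMT}. Take $[1/h]$ disjoint intervals of length $h=\log N/(2N)$. On each of them, $\varphi$ varies by $O(h\log N)$. So each increment of $N^{1/2}\beta_N^\circ\circ Q$ is at least $-\frac12\log N-o(1)$. The increments of $N^{1/2}W_N\circ Q$ are, up to a uniform $o_\PP(1)$, independent centred normal variables of variance $\frac12\log N$. The smallest is $-(1+o_\PP(1))\log N$. Hence $2N^{1/2}\|\beta_N^\circ-W_N\|\ge(\frac12-o_\PP(1))\log N$. \qed

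\section*{Appendix. Proofs of Statements \eqref{g1}, \eqref{g2}, \eqref{r0}, \eqref{b1}, \eqref{b2} and \eqref{T}}

\noindent a) \textbf{Statements \eqref{g1} and \eqref{g2}.} From $(xH_k')'=(k-x)H_k'$ we get $\varphi'=-z$, so $\varphi$ is concave. It vanishes at $0$ and $1$. By Stirling's bounds, its maximum $k^{k+1/2}e^{-k}/k!$ lies in $[e^{-1},(2\pi)^{-1/2}]$. The function $1/z'=\sqrt k\,H_k'\circ Q$ takes this same value at $H_k(k)$, and it is concave because $H_k'$ is log-concave.

A nonnegative concave function on $(0,1)$ is at least $\bar u$ times its supremum. So $\varphi\ge\bar u/e$ and $z'\le e/\bar u$. As $\int z^2du=1$, we have $|z(1/2)|\le\sqrt2$. Integration then gives $|z|\le C\lambda$ and $\varphi\le C\bar u\lambda$.

Statement \eqref{g2} follows from $\partial_rg_r=\varphi\circ g_r$, since $\varphi\le1$, $|\varphi\varphi'|\le C$ and $|\lambda'|\varphi\le C\lambda$.

\medskip
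\noindent b) \textbf{Statement \eqref{r0}.} Let $q=n+1-Nk<k$. Write $U_{Nk,n}=\Gamma/(\Gamma+\Gamma')$, with independent gamma$(Nk)$ and gamma$(q)$ variables, and $\Gamma'=0$ if $q=0$. By Bernstein's inequality, $\xi:=k^{-1/2}(Nk\Gamma'/\Gamma-q)\prec1$. Outside a negligible event,
\[
Nr_0=-N\sqrt k\log\Big(1+\frac{\sqrt k(\delta+\xi)}\kappa\Big)=-\frac{Nk}\kappa(\delta+\xi)+O\Big(\frac{(\delta+\xi)^2}N\Big).
\]
Now use $|Nk/\kappa-1|\le1/N$ and (K).

\medskip
\noindent c) \textbf{Statements \eqref{b1} and \eqref{b2}.} Differentiation gives
\[
g_t'=\mu^ke^{-(\mu-1)Q}=\exp(-t_1z-t_2),\qquad t\le t_1\le2t,\quad0\le t_2\le t^2 .
\]
With \eqref{g1}, this yields the concavity of $b$, the upper bounds on $|b'|$ and $|b''|$, and the first part of \eqref{b2}. The second part follows from $y^{Ct}-1\le2Ct\sqrt y$ for $y\ge1$. Integrating it gives the bound on $b$.

Finally, $\int z^+du=\int z^-du=\max\varphi\ge1/e$ and $\int z^2du=1$. By the Cauchy--Schwarz inequality, each of the sets $\{z>1/6\}$ and $\{z<-1/6\}$ has measure at least $(1/e-1/6)^2>1/25$. So $|z|\ge1/6$ for $\bar u\le1/25$, which gives the lower bound on $|b'|$.

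\medskip
\noindent d) \textbf{Statement \eqref{T}.} By van Zwet's convex ordering of gamma laws \cite{vZ}, $T=H_{\ell+1}^{-1}\circ H_\ell$ is concave. So $\Delta(x)=T(x)-x$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing, and $\Delta(0)=0$. For a gamma$(\ell)$ variable $\Gamma$ we have $\EE\Delta(\Gamma)=1$ and $\PP(\Gamma\ge\ell)\ge c$. Thus $\Delta(\ell)\le C$, and concavity gives
\[
|\Delta(x)-\Delta(\ell)|\le C|x-\ell|/\ell\quad(x\ge0),\qquad0\le\Delta'(x)\le\Delta(x)/x\le C/\ell\quad(x\ge\ell/4).
\]
In particular, $|\Delta(\Gamma)-1|\le C(|\Gamma-\ell|+\sqrt\ell)/\ell$. Each $T_m$ is such a map $T$, its inverse, or the identity. Correspondingly $\zeta_m$ is $\Delta(G_m')-1$, $1-\Delta(G_m)$ or $0$. This proves \eqref{T}.

\end{document}
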